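\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ME}{M^{\mathrm{E}}}
\newcommand{\mue}{\mu^{\mathrm{e}}}
\newcommand{\mui}{\mu^{\mathrm{i}}}
\newcommand{\mur}{\mu^{\mathrm{r}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Clickbait and Quality via Strict Dominance:\\ A Short Proof of Positive Correlation at Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Creators who compete for engagement can raise it through quality or through gaming tricks such as clickbait. Immorlica, Jagadeesan, and Lucier showed that the two are positively correlated in every equilibrium with homogeneous users. We give a short proof of this theorem and of its version for heterogeneous users. One small deviation shows that costly content off a family of increasing curves is \emph{strictly dominated}, which removes the constrained optimization problem behind the original proof. We also give short proofs of their three headline results on quality, engagement, and welfare. For engagement, Bernoulli's inequality replaces an asymptotic analysis and extends the result from a sufficiently large number of user types to any number $N\ge2$. Two of the original statements need a correction in a degenerate case. We prove their exact forms and show that the corrections are necessary.
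\end{abstract}

\section{Introduction}

A platform that ranks content by engagement rewards two kinds of effort. Quality benefits users, while gaming tricks attract attention at their expense. Because gaming is cheaper, one might expect it to displace quality. Immorlica, Jagadeesan, and Lucier \cite{IJL} study a game between creators in which the two instead rise together, since users put up with more gaming only in better content. Their proof passes through the problem of reaching a target engagement at minimum cost. This leads us to ask:
\begin{quote}
\textit{Can the positive correlation be seen directly from the creators' payoffs? Do the downstream effects of engagement-based optimization have equally direct proofs?}
\end{quote}

We first prove the main theorem of \cite{IJL}, their Theorem~3, together with its form for arbitrary finite type spaces, their Proposition~2 (Section~\ref{sec:correlation}). The original argument (Lemmas~19--21, 26, and 27 there) shows by compactness that a cheapest content exists, locates it with two perturbations, proves uniqueness by cases, and uses the ordering of user types to compare audiences. We need no minimizer. If no user is exactly indifferent about a piece of content, then a small change leaves its audience fixed, and trading a little quality for gaming is profitable whatever the rivals do. The proof covers the full nonlinear model and all mixed equilibria. It uses neither ordered types nor differentiable user utility.

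We then turn to the three downstream results highlighted in \cite{IJL} (Section~\ref{sec:performance}).
\begin{itemize}[leftmargin=*]
\item \textbf{Content Quality.} Consumed quality falls as gaming gets more expensive (Theorem~\ref{thm:quality}). Once content is indexed by its cost, this can be read from one formula.
\item \textbf{User Engagement.} Ranking by engagement can produce less engagement than ranking by quality (Theorem~\ref{thm:engagement}). The original proof estimates harmonic sums and computes a limiting distribution as the number of types $N$ grows. We only check that a density is at least $1$. This works for every $N\ge2$, as the simulations in \cite{IJL} suggested.
\item \textbf{User Welfare.} Ranking by engagement can serve users worse than recommending at random (Theorem~\ref{thm:welfare}). We deduce this from the dominance argument, so it holds at every equilibrium of the engagement game.
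\end{itemize}

Two statements in \cite{IJL} are false as printed, in degenerate cases. Their Theorem~3 can fail for a single pair of points, both with zero gaming (Example~\ref{ex:exception}). The strict decrease in their Theorem~4 stops once quality has reached zero. We prove both statements in all other cases. No result of \cite{IJL} is assumed.

\subsection{Related Work}

The closest work concerns \textit{competition between creators} and \textit{the allocation of strategic effort}.

\paragraph{Competition between creators.} The model, the results being reproved, the curves $f_t$, and all equilibria and instances in Sections~\ref{sec:performance}--\ref{sec:equilibria} come from \cite{IJL}. So does the idea of exchanging quality for gaming, which appears in step (P2) of their Lemma~21, applied to a cost minimizer. Our observation is that a strict form of this exchange, applied to arbitrary content, makes the rest of that lemma unnecessary. Their model builds on \cite{BT,JGS}. Later work studies other questions, such as optimal rank-based rewards \cite{GHS} and spillovers between creators \cite{OTB}. We know of no other proof of the results treated here.

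\paragraph{Allocation of strategic effort.} Ruling out an action because another earns the same score more profitably is a familiar device. It is used for scoring auctions by Che \cite{Che} and for strategic classification by Kleinberg and Raghavan \cite{KR}. The spending distribution in Section~\ref{sec:equilibria} is the classical symmetric equilibrium of the all-pay auction; see Baye, Kovenock, and de Vries \cite{BKV}.

\section{Model}\label{sec:model}

We recall the model of \cite{IJL}, omitting assumptions that we do not need. Content is a point $w=(q,g)\in\R_{\ge0}^2$, with quality $q$ and gaming level $g$ (their $w_{\text{costly}}$ and $w_{\text{cheap}}$). Subscripts $q$ and $g$ denote partial derivatives, and $x^+=\max(x,0)$.

\subsection{Costs, Utility, and Engagement}

\paragraph{Costs.} The cost $c$ is continuously differentiable, with $c(0,0)=0$, $c_q>0$, and $c_g\ge0$. Gaming is \emph{costly} if $c_g>0$ everywhere, in which case only the origin is free.

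\paragraph{Utility.} There is a finite set $\T$ of user types. Each utility $u(\cdot,t)$ is continuous, strictly decreasing in $g$, and strictly increasing to $\infty$ in $q$. Type $t$ \emph{accepts} $w$ if $u(w,t)\ge0$.

\paragraph{Engagement.} The engagement metric $\ME\ge0$ is continuously differentiable with $\ME_q,\ME_g>0$. Gaming is the cheaper source of engagement:
\begin{equation}\label{eq:ratio}
c_g/c_q<\ME_g/\ME_q\qquad\text{at every }w.
\end{equation}

\subsection{Timing and Payoffs}

Each of $P\ge2$ creators chooses content $w_i$, simultaneously. A user of uniformly random type arrives. The \emph{score} of $w_i$ is $M(w_i)$ if she accepts it and $0$ otherwise. The platform recommends content of highest score, breaking ties uniformly, and the user consumes it if she accepts it. A creator's \emph{reward} is the probability that their content is consumed, and their payoff is reward minus cost.\footnote{This is the convention in the proofs of \cite{IJL}. Their displayed payoff (1) also pays for a recommendation that is rejected. Our proofs of Proposition~\ref{prop:curves}, Theorem~\ref{thm:main}, and Lemma~\ref{lem:dominance} hold verbatim under either convention.} An equilibrium is a mixed Nash equilibrium $(\mu_1,\dots,\mu_P)$, not necessarily symmetric.

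Under \emph{engagement-based optimization}, $M=\ME$. The baselines are \emph{investment-based optimization}, with $M(w)=q$, and \emph{random recommendations}, with $M\equiv1$.

\subsection{Running example}

\begin{example}[Example~1 of \cite{IJL}]\label{ex:linear}
For types $t>0$, baseline utility $\alpha\in\R$, and gaming cost $\gamma\in[0,1)$, let
\[
u(w,t)=q-g/t+\alpha,\qquad \ME(w)=q+g,\qquad c(w)=q+\gamma g.
\]
\end{example}

\section{Positive correlation from strict dominance}\label{sec:correlation}

Throughout this section $M=\ME$. For each type $t$, consider the closed set
\[
\Gamma_t=\{w=(q,g):\ \min(q,u(w,t))=0\}.
\]
For fixed $g$, this minimum is continuous and strictly increasing in $q$, is at most $0$ at $q=0$, and tends to $\infty$. It therefore has exactly one zero $f_t(g)$, the least quality that type $t$ accepts. The minimum is weakly decreasing in $g$, so $f_t$ is weakly increasing. Thus $\Gamma_t$ is the increasing curve $\{(f_t(g),g):g\ge0\}$.

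\begin{proposition}[Proposition~2 of \cite{IJL}]\label{prop:curves}
Let $\T$ be any finite type space and let gaming be costly. In every equilibrium, each $\operatorname{supp}(\mu_i)$ is contained in $\{(0,0)\}\cup\bigcup_{t\in\T}\Gamma_t$.
\end{proposition}

With one type there is one curve, and we obtain the main theorem.

\begin{theorem}[Theorem~3 of \cite{IJL}, exact form]\label{thm:main}
Let $\T=\{t\}$ and let gaming be costly. In every equilibrium, any $w^1=(q^1,g^1)$ and $w^2=(q^2,g^2)$ in $\bigcup_i\operatorname{supp}(\mu_i)$ satisfy
\[
g^2\ge g^1\ \Longrightarrow\ q^2\ge q^1,
\]
except for the single pair $w^1=(f_t(0),0)$, $w^2=(0,0)$ when $f_t(0)>0$.
\end{theorem}

In particular, there is no exception if $g^2>0$ or if users accept the origin. Both results follow from one lemma, which also allows gaming to be free.

\begin{lemma}\label{lem:dominance}
Every $w$ outside $K=\{c=0\}\cup\bigcup_t\Gamma_t$ is strictly dominated. Consequently, every equilibrium strategy has support in $K$.
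\end{lemma}

\begin{proof}
Let $w=(q,g)\notin K$. If no type accepts $w$, then the origin earns at least the same reward and costs strictly less.

Otherwise some type $t$ accepts $w$, and $w\notin\Gamma_t$ forces $q>0$. As $w$ lies on none of the curves, $u(w,t')\ne0$ for every type $t'$. By continuity and finiteness of $\T$, all content near $w$ is accepted by the same types as $w$. Use \eqref{eq:ratio} to choose $\lambda$ with $c_g/c_q<\lambda<\ME_g/\ME_q$ at $w$. The derivatives of cost and engagement in the direction $(-\lambda,1)$ are
\[
c_g-\lambda c_q<0\qquad\text{and}\qquad \ME_g-\lambda\ME_q>0.
\]
So for small $\delta>0$, the content $(q-\lambda\delta,\,g+\delta)\in\R_{\ge0}^2$ has the same audience as $w$, higher engagement, and lower cost. It pays strictly more against any choices of the rivals.

An equilibrium strategy plays a best response almost surely, so it gives $K$ probability $1$. Since $K$ is closed, it contains the support.
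\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curves} and Theorem~\ref{thm:main}]
Costly gaming gives $\{c=0\}=\{(0,0)\}$, so the proposition is immediate from the lemma. For the theorem, suppose $g^2\ge g^1$ and $q^2<q^1$. Then $w^1$ is not the origin, so it lies on $\Gamma_t$. Since $f_t$ is weakly increasing, $w^2$ does not lie on $\Gamma_t$, so it is the origin. Hence $g^1=0$ and $q^1=f_t(0)>0$, which is the excepted pair.
\end{proof}

The statement in \cite{IJL} omits the exception, but it cannot be removed.

\begin{example}\label{ex:exception}
Take Example~\ref{ex:linear} with one type, $P=2$, $\alpha=-1$, and $\gamma=1/2$. Accepted content costs at least $1$, so no action has positive payoff. The profile $w^1=(1,0)$, $w^2=(0,0)$ pays both creators $0$ and is therefore an equilibrium. It has $g^2\ge g^1$ and $q^2<q^1$. For $-1<\alpha<0$, the excepted pair also lies in the support of the symmetric equilibrium in Definition~\ref{def:one}.
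\end{example}

\section{Downstream performance at equilibrium}\label{sec:performance}

As in \cite{IJL}, we now specialize to Example~\ref{ex:linear}. \emph{Consumed quality}, \emph{realized engagement}, and \emph{user welfare} are the expected values of $q$, $\ME$, and $u$ for the consumed content, counting $0$ when nothing is consumed. The comparisons in \cite{IJL} are made at particular symmetric equilibria: $\mue$ for engagement-based optimization, $\mui$ for investment-based optimization, and $\mur$ for random recommendations. Section~\ref{sec:equilibria} defines them, and Appendix~\ref{app:performance} contains the full proofs for this section.

\subsection{Consumed quality}

We begin with the effect of the gaming cost.

\begin{theorem}[Theorem~4 of \cite{IJL}, exact form]\label{thm:quality}
Let $\T=\{t\}$, $\alpha>-1$, and $P\ge2$. Consumed quality at $\mue$ is strictly decreasing in $\gamma$ on $\{\gamma\in[0,1):\gamma t\alpha\le1\}$. It equals $0$ whenever $\gamma t\alpha\ge1$.
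\end{theorem}

The distribution of a creator's spending does not depend on $\gamma$, and raising $\gamma$ leaves less of it for quality. The last sentence of the theorem shows that the decrease is not strict on all of $[0,1)$ when $t\alpha>1$.

\subsection{Realized engagement}

For $\alpha=1$ and $\gamma=0$, types $t_1<\dots<t_N$ are \emph{well separated} if $1+t_{k+1}\ge(1+1/N)(1+t_k)$ for all $k<N$. We use the instance of \cite{IJL}, in which these bounds are tight:
\begin{equation}\label{eq:instance}
P=2,\quad \alpha=1,\quad \gamma=0,\quad t_k=b_k-1\ \ (1\le k\le N),\quad\text{where } b_k=(1+\epsilon)(1+1/N)^{k-1}.
\end{equation}

\begin{theorem}[Theorem~7 of \cite{IJL}, for all $N\ge2$]\label{thm:engagement}
For every $N\ge2$ and all sufficiently small $\epsilon>0$, realized engagement in instance \eqref{eq:instance} is strictly lower under engagement-based optimization at $\mue$ than under investment-based optimization at $\mui$.
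\end{theorem}

Under $\mui$, a creator's engagement is uniform on $[0,1]$. Under $\mue$, up to an affine change that vanishes with $\epsilon$, it has density at least $1$ on a shorter interval starting at $0$.

\subsection{User welfare}

Finally, we compare engagement-based optimization with random recommendations.

\begin{theorem}[Theorem~9 of \cite{IJL}, for all equilibria]\label{thm:welfare}
Let $\T=\{t\}$. User welfare under random recommendations at $\mur$ is $\alpha^+$. At every equilibrium of engagement-based optimization, including $\mue$, user welfare is $0$ if $\alpha\le0$ and is strictly less than $\alpha$ if $\alpha>0$.
\end{theorem}

The reason is Lemma~\ref{lem:dominance}: equilibrium content either has no quality or leaves the user no surplus.

\section{Equilibrium characterizations}\label{sec:equilibria}

We describe the distributions of \cite{IJL} in coordinates that shorten the proofs. Appendix~\ref{app:equilibria} checks that they agree with the original definitions. For homogeneous users, we index content by its cost.

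\begin{definition}[One type]\label{def:one}
For $z>0$ with $z\ge-\alpha$, put
\[
g(z)=\min\Big\{\frac z\gamma,\ \frac{t(z+\alpha)}{1+\gamma t}\Big\},\qquad w(z)=\big(z-\gamma g(z),\ g(z)\big),
\]
where $z/0=\infty$. For other $z$, put $w(z)=(0,0)$. Then $\mue$ is the law of $w(Z)$, where $\Prob[Z\le z]=z^{1/(P-1)}$ on $[0,1]$.
\end{definition}

For well-separated types, we index content by $v=1+\ME(w)$, as \cite{IJL} also do. Let $s_k=1-(k-1)/N$ be the fraction of users of type $t_k$ or higher.

\begin{definition}[Instance \eqref{eq:instance}]\label{def:many}
For $1\le k\le N$ and $v\in[b_k,b_{k+1})$, put
\[
\varphi(v)=\frac1{s_kb_k},\qquad h(v)=\Big(\frac v{b_k}-1,\ \frac{t_kv}{b_k}\Big),
\]
so that $1+\ME(h(v))=v$. The integral of $\varphi$ over the $k$th interval is $1/(N-k+1)$. Hence $\int_{b_1}^{\bar v}\varphi=1$ for some $\bar v\in(b_2,b_{N+1})$. Then $\mue$ is the law of $h(V)$, where $V$ has density $\varphi$ on $[b_1,\bar v)$.
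\end{definition}

\begin{definition}[Baselines]\label{def:baselines}
In instance \eqref{eq:instance}, $\mui$ is the law of $(Q,0)$ with $Q$ uniform on $[0,1]$. For one type, let $\beta=(-\alpha)^+$ and let $\nu\in[0,1]$ solve
\[
\tfrac1P(1+\nu+\dots+\nu^{P-1})=\max\{1/P,\ \min(1,\beta)\}.
\]
Then $\mur$ plays $(0,0)$ with probability $\nu$ and $(\beta,0)$ otherwise.
\end{definition}

\begin{proposition}\label{prop:equilibria}
Each distribution in Definitions~\ref{def:one}--\ref{def:baselines} is a symmetric equilibrium of its game.
\end{proposition}

The proof is in Appendix~\ref{app:equilibria}.

\section{Discussion}

The positive correlation between quality and gaming follows from one round of deleting strictly dominated actions. It therefore does not require creators to predict one another correctly. Equilibrium reasoning is needed only to decide how creators spread out along the curves. We have not revisited the general existence and uniqueness theorems of \cite{IJL}, their analysis of two arbitrary types, or their empirical study.

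\begin{thebibliography}{9}
\bibitem{BKV} M.~R. Baye, D.~Kovenock, and C.~G. de Vries. The all-pay auction with complete information. \emph{Economic Theory}, 8(2):291--305, 1996.
\bibitem{BT} O.~Ben-Porat and M.~Tennenholtz. A game-theoretic approach to recommendation systems with strategic content providers. \emph{NeurIPS}, 2018.
\bibitem{Che} Y.-K. Che. Design competition through multidimensional auctions. \emph{RAND Journal of Economics}, 24(4):668--680, 1993.
\bibitem{GHS} N.~Golrezaei, M.~Hajiaghayi, and S.~Shin. Optimal contest beyond convexity. arXiv:2604.04844, 2026.
\bibitem{IJL} N.~Immorlica, M.~Jagadeesan, and B.~Lucier. Clickbait vs.\ quality: How engagement-based optimization shapes the content landscape in online platforms. arXiv:2401.09804, 2024. Statement numbers refer to this version.
\bibitem{JGS} M.~Jagadeesan, N.~Garg, and J.~Steinhardt. Supply-side equilibria in recommender systems. \emph{NeurIPS}, 2023.
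\bibitem{KR} J.~Kleinberg and M.~Raghavan. How do classifiers induce agents to invest effort strategically? \emph{EC}, 2019. arXiv:1807.05307.
\bibitem{OTB} S.~Ohayon, B.~Taitler, and O.~Ben-Porat. Content creation with spillovers: An incentive design approach. arXiv:2603.14372, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:equilibria}}\label{app:equilibria}

We prove Proposition~\ref{prop:equilibria} one definition at a time.

\subsection{Homogeneous users}\label{app:one}

For $z>0$ with $z\ge-\alpha$, the content $w(z)$ costs $z$, lies on $\Gamma_t$, and has positive score. Now let $(q,g)$ be any accepted content, of cost $z$. Then $z\ge q\ge-\alpha$, $\gamma g\le z$, and $g\le t(z-\gamma g+\alpha)$. For every $z'>z$ these inequalities give $g\le g(z')$, so
\[
\ME(q,g)=z+(1-\gamma)g<z'+(1-\gamma)g(z')=\ME(w(z')).
\]
Thus $(q,g)$ loses to every rival who draws $Z>z$. Its reward is at most $\Prob[Z\le z]^{P-1}\le z$, and its payoff is at most $0$. Rejected content also pays at most $0$. On the other hand, a creator who draws $z$ with $w(z)\ne(0,0)$ beats all rivals with smaller draws, earning reward $z$ at cost $z$. The origin pays at least $0$. Hence $\mue$ is an equilibrium.

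To match Definition~1 of \cite{IJL}, let $C(x)=c(f_t(x),x)=\max\{\gamma x,(\gamma+1/t)x-\alpha\}$. For $z>0$ and $x\ge0$, the gaming level of $w(z)$ is at most $x$ exactly when $z\le C(x)$. So gaming has distribution function $\min(1,C(x))^{1/(P-1)}$. Almost surely, quality is $f_t(g)$ if $g>0$ and is $0$ if $g=0$. This is their definition.

\subsection{Well-separated types}

Type $t_j$ accepts content with $1+q+g=v$ exactly when $q\ge v/b_j-1$. In particular, it accepts the rival's content $h(V)$ exactly when $V<b_{j+1}$. So content with index $v$ whose lowest accepting type is $t_i$ pays at most
\[
H_i(v)=\frac1N\sum_{j=i}^N\big(1-\Prob[v<V<b_{j+1}]\big)-\Big(\frac v{b_i}-1\Big)^+.
\]
For $v\in[b_i,b_{i+1})$, the content $h(v)$ pays exactly $H_i(v)$, since its score with these types is positive and $V$ has no atoms.

The function $H_i$ is continuous, piecewise linear, and weakly increasing up to $b_i$. Beyond $b_i$, its slope is $-1/b_i$ if $v>\bar v$. If instead $v<\bar v$ and $v\in(b_k,b_{k+1})$ with $k\ge i$, its slope is
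\[
s_k\varphi(v)-\frac1{b_i}=\frac1{b_k}-\frac1{b_i}\le0,
\]
with equality for $k=i$. Hence $H_i$ is maximized at $b_i$ and is constant on $[b_i,b_{i+1}]\cap[b_1,\bar v]$. At $v=b_{i+1}$, the term $j=i$ and the cost both equal $1/N$ and cancel. Therefore
\[
H_i(b_i)\ge H_i(b_{i+1})=H_{i+1}(b_{i+1})\qquad(i<N),
\]
with equality if $b_{i+1}\le\bar v$. It follows that no content accepted by some type pays more than $H_1(b_1)$, and that $h(v)$ pays exactly this for every $v\in[b_1,\bar v)$. Content rejected by all types pays at most $0\le H_1(b_1)$. Hence $\mue$ is an equilibrium.

On the $k$th interval, $h(V)$ lies on $\Gamma_{t_k}$ and its quality has density $1/s_k$, starting from $0$. Each full interval thus has weight $1/(N-k+1)$ and quality uniform on $[0,1/N]$, and the last interval used is cut off when the total weight reaches $1$. This is Definition~3 of \cite{IJL}.

\subsection{Baselines}

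Definition~\ref{def:baselines} specializes Section~5 of \cite{IJL} to Example~\ref{ex:linear}. Against $\mui$, content of quality $q$ pays at most $\min(q,1)-q\le0$, with equality on the support of $\mui$.

Against $\mur$, break ties by independent uniform priorities. All accepted content then has reward
\[
\rho=\int_0^1\big(\nu+(1-\nu)x\big)^{P-1}dx=\tfrac1P(1+\nu+\dots+\nu^{P-1}).
\]
The cheapest such content is $(\beta,0)$, which pays $\rho-\beta$, while rejected content pays at most $0$. By the choice of $\nu$, the payoff $\rho-\beta$ is nonnegative if $\nu=0$, zero if $0<\nu<1$, and nonpositive if $\nu=1$. So $\mur$ plays only best responses. \qed

\section{Proofs for Section~\ref{sec:performance}}\label{app:performance}

\subsection{Proof of Theorem~\ref{thm:quality}}

Let $Z^*$ be the largest of the $P$ draws in Definition~\ref{def:one}. Its law does not depend on $\gamma$ and has positive density on $(0,1)$. If $Z^*<-\alpha$, nothing is consumed. Otherwise, by Appendix~\ref{app:one}, the user consumes $w(Z^*)$, whose quality is
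\[
\Big(\frac{Z^*+\alpha}{1+\gamma t}-\alpha\Big)^+=\frac{(Z^*-\gamma t\alpha)^+}{1+\gamma t}.
\]
By the left side, this quantity is weakly decreasing in $\gamma$, and it drops strictly when $\gamma$ is raised if it is positive and $Z^*>-\alpha$. By the right side and $\alpha>-1$, that event has positive probability if $\gamma t\alpha<1$. If $\gamma t\alpha\ge1$, the right side is always $0$. \qed

\subsection{Proof of Theorem~\ref{thm:engagement}}

Under $\mui$ all types accept both pieces of content. Realized engagement is the expected maximum of two independent uniform variables on $[0,1]$, which is $2/3$.

Under $\mue$, let $X=V/(1+\epsilon)$, whose law does not depend on $\epsilon$. It is supported on an interval $[1,\bar x]$. By Bernoulli's inequality, the reciprocal of its density on the $k$th piece is
\[
\Big(1-\frac{k-1}N\Big)\Big(1+\frac1N\Big)^{k-1}\le\Big(1-\frac1{N^2}\Big)^{k-1}\le1.
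\]
The last inequality is strict on the second piece, which has positive mass because $\bar v>b_2$. Hence $\bar x<2$, and $\Prob[X\le x]\ge x-1$ on $[1,\bar x]$. For independent copies $X_1,X_2$,
\[
\E\max(X_1,X_2)\le1+\int_1^{\bar x}\big(1-(x-1)^2\big)\,dx<\frac53.
\]
Realized engagement is at most $(1+\epsilon)\,\E\max(X_1,X_2)-1$, which is below $2/3$ for small $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:welfare}}

Under $\mur$, the only content ever consumed is $(\beta,0)$, which has utility $\alpha^+$. If $\alpha>0$ it is always consumed. So welfare is $\alpha^+$.

Now fix any equilibrium with $M=\ME$. By Lemma~\ref{lem:dominance}, all content played has either $u=0$, or $q=0$ and $u=\alpha-g/t$. Consumed content thus has utility in $[0,\alpha^+]$, which settles the case $\alpha\le0$. Suppose $\alpha>0$ and welfare equals $\alpha$. Then the origin is consumed almost surely, so all scores are almost surely $0$. Some creator has payoff at most $1/2$. By switching to $(1/4,0)$, that creator would always win and obtain $3/4$, a contradiction. \qed

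\end{document}
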